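# The Interaction Error of Distributed Learning with Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer and random features are often stacked to accelerate kernel ridge regression. We ask whether the stack is accurate on every problem on which each of its two parts is accurate. It is not. Sharing the features creates an interaction error that averaging does not remove, and we identify this error through a two-sided expansion of the risk. We then determine, up to logarithms, how many features guarantee that the combination inherits the optimal rate of divide-and-conquer. This number grows with the number of partitions and falls with the amount of unlabeled data. On one fixed problem with the Gaussian kernel and $N$ labels, either acceleration alone has risk $\mathcal O(\log N/N)$, while the two together have risk of order $1/\log^5N$. For Fourier features and polynomially tailed inputs, no nonzero target avoids the interaction.

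## 1 Introduction

Kernel ridge regression (KRR) has optimal statistical guarantees [2] but is expensive on large samples. Divide-and-conquer (KRR-DC) lowers the cost by averaging estimators trained on $m$ partitions [3]. Random features (KRR-RF) lower it by replacing the kernel with $M$ sampled functions [4, 5].

Li, Liu and Wang [1] analyzed the combination KRR-DC-RF, with and without unlabeled data. Their guarantee places one condition on $m$ and a separate condition on $M$, and later refinements keep this form [7, 8]. This suggests that the two parameters can be chosen one at a time. These conditions are designed for the worst case, however, and on a particular problem KRR-DC may tolerate far more partitions. This raises the following question.

> If KRR-DC with $m$ partitions and KRR-RF with $M$ features are both accurate on a given problem, is KRR-DC-RF accurate with the same $m$ and $M$?

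In this paper, we show that the answer is no, and we find the price of making it yes. A combination of $M$ random features carries a Monte Carlo error of order $M^{-1/2}$. Each machine cancels this error near its own inputs, but not in regions that it has not sampled. Since all machines use the same features, they make the same error there.

Theorem 1 quantifies this effect. The extra risk is $1/M$ times the error that KRR-DC makes when asked to learn *a random feature*, however easy the true target is. Theorem 2 turns this into a sharp feature count. Theorems 3 and 4 exhibit the effect for the Gaussian kernel with the Fourier features used in the experiments of [1].

**Table 1:** Conditions under which KRR-DC-RF with data-independent features attains the rate $N^{-2r/(2r+\gamma)}$.

| Result | Inputs per machine $n^*$ | Features $M$ | Further condition |
|---|---|---|---|
| [1] | $\lambda^{-1-\gamma}$ | $\lambda^{-1-\theta}$ | $m\lesssim N\lambda^{1-\gamma}$ |
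| [7, 8] | $\lambda^{-1}$ | $\lambda^{-1-\theta}$ | $m\lesssim N\lambda^{1-\gamma}$ |
| Corollary 1 | $\lambda^{-\beta}$ | $\lambda^{-1-\theta}$ | $\mathcal N_\infty(\lambda)\lesssim\lambda^{-\beta}$ |
| Theorem 2 | any | $\lambda^{-1-\theta}\max\{1,(\lambda n^*)^{-1}\}^{1-\theta}$ | KRR-DC attains the rate |

Note: $\lambda=N^{-1/(2r+\gamma)}$ and $\theta=\gamma(2r-1)$. Logarithms are omitted, and the remaining symbols are defined in Section 3.

**Related works and comparison.** For data-independent features, the guarantees in [1, 7, 8] give each machine at least order $1/\lambda$ inputs, as does the worst-case theory of KRR-DC [9]. In that range the interaction is absorbed by the usual random feature error.

The closest precursor of our interaction term is due to Jacot et al. [11]. For Gaussian process features and one fixed training set, they showed that the variance of the predictor contains a multiple of the posterior variance divided by $M$. Poor extrapolation by Fourier features has also been observed in Bayesian optimization [12]. We treat all bounded features and determine the part of this error that survives averaging over partitions.

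Precise risk formulas are known under concentration or Gaussian-type assumptions, both for one machine [13] and for ensembles with common data and independent features [14]. The sample–feature interaction studied in [15] is a variance component that averaging over independent samples removes, unlike ours. Finally, Wang [10] recently brought embedding conditions into the analysis of KRR-RF on one machine. Corollary 1 uses such a condition in the distributed setting.

## 2 Distributed Learning with Shared Random Features

### 2.1 KRR with Divide-and-Conquer (KRR-DC)

Let $\rho$ be a distribution on $\mathcal X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. Let $(\Omega,\pi)$ be a probability space, write $\psi_\omega=\psi(\cdot,\omega)$, and consider the kernel
$$K(x,x')=\mathbb E_\omega[\psi_\omega(x)\psi_\omega(x')].$$

There are $N$ labeled examples and $N^*-N\ge0$ unlabeled ones, all independent. Each of $m$ machines holds $n^*=N^*/m$ inputs, of which $n=N/m$ are labeled. As in [1, 6], observed labels are multiplied by $n^*/n$ and missing labels are set to zero. The supervised case is $N^*=N$.

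Consider a machine with inputs $X=(x_1,\dots,x_{n^*})$. Let $\mathbf y$ be its vector of modified labels divided by $\sqrt{n^*}$. For a function $h$, put $h_X=(h(x_i))_i/\sqrt{n^*}$, and let $z_\omega=(\psi_\omega)_X$. The local KRR estimator is $Q\mathbf y$, where
$$G=\mathbb E_\omega[z_\omega z_\omega^\top],\qquad Q=\mathbb E_\omega[\psi_\omega z_\omega^\top](G+\lambda I)^{-1}.\tag{1}$$
With a subscript $j$ for the $j$-th machine, the KRR-DC estimator is $\bar f=\frac1m\sum_jQ_j\mathbf y_j$.

### 2.2 KRR with Divide-and-Conquer and Random Features (KRR-DC-RF)

Draw $\omega_1,\dots,\omega_M$ independently from $\pi$, and use them on every machine. Define $G_M$ and $Q_M$ as in (1), with $\mathbb E_\omega$ replaced by the average over these draws. Then
$$\bar f^M=\frac1m\sum_{j=1}^mQ_{M,j}\mathbf y_j$$
is the estimator of [1], written in dual form. For $m=1$ and $N^*=N$ it is KRR-RF.

## 3 Main Results

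We first expand the risk of $\bar f^M$ around that of $\bar f$. We then derive the feature count, and finally specialize to Fourier features. All proofs are in the appendix.

We measure the expected excess risk $\mathcal R(\hat f)=\mathbb E\|\hat f-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$ and the expectation covers both data and features.

**Definition 1 (Operators and dimensions).** Let $\phi_x=\psi(x,\cdot)$, and define $S:L^2(\pi)\to L^2(\rho_X)$ by $(Su)(x)=\langle\phi_x,u\rangle$. Put $L=SS^*$, $C=S^*S$ and $\widehat C=\frac1{n^*}\sum_i\phi_{x_i}\otimes\phi_{x_i}$. Define
$$\mathcal N(t)=\operatorname{Tr}\big(C(C+tI)^{-1}\big),\qquad\mathcal N_\infty(t)=\operatorname*{ess\,sup}_x\,\langle\phi_x,(C+tI)^{-1}\phi_x\rangle,$$
and $\bar{\mathcal N}=1+\mathcal N$.

**Assumption 1 (Bounded features).** *The map $\psi$ is measurable, $|\psi|\le1$, and both $L^2$ spaces are separable.*

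**Assumption 2 (Moment assumption).** *$\mathbb E[y^2\mid x]\le\sigma^2$ almost surely.*

**Assumption 3 (Regularity assumption).** *$f_\rho=L^rg$ for some $r\in[1/2,1]$ and $\|g\|_\rho\le R$.*

Assumption 1 gives $\mathcal N_\infty(t)\le1/t$. Under Assumption 3 there is a unique $a\in L^2(\pi)$ of least norm such that $f_\rho=\mathbb E_\omega[a(\omega)\psi_\omega]$.

Throughout, $N$ is large, $\lambda\le1$, and $1/\lambda,M,N^*\le N^A$ for an arbitrary fixed $A\ge1$. The constants in $\lesssim$ depend only on $A$ and on the constants in the hypotheses. We write $u\gg v$ when $u\ge cv$ for a sufficiently large constant $c$ of this kind.

### 3.1 General Expansion of the Risk

**Definition 2 (Interaction coefficient).** Let $Th=\frac1m\sum_jQ_jh_{X_j}$ be the output of KRR-DC when every input has the noise-free label $h(x)$. For $\omega\sim\pi$ independent of the data, define
$$\mathcal I=\mathbb E\big[a(\omega)^2\,\|\psi_\omega-T\psi_\omega\|_\rho^2\big].$$

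We also write $\eta=\mathbb E\|\lambda(\widehat C+\lambda I)^{-1}a\|^2$ for the mean squared RKHS error of one noise-free local fit. Neither $\mathcal I$ nor $\eta$ depends on $M$.

**Theorem 1.** *Let Assumptions 1–3 hold. Let $\mu\in[\lambda,1]$ satisfy $n^*\gg\mathcal N_\infty(\mu)\log N$, and let $M\gg\lambda^{-1}\log N$. Then*
$$\left|\sqrt{\mathcal R(\bar f^M)}-\sqrt{\mathcal R(\bar f)+\frac{\mathcal I}M}\right|^2\lesssim\frac{\mu}{\lambda M}\left[\eta+\frac{\log N}{\lambda M}\big(\lambda\bar{\mathcal N}(\lambda)\big)^{2r-1}+\frac{\bar{\mathcal N}(\mu)}{\lambda N}\right].$$
*Moreover,*
$$\mathcal I\lesssim\frac\mu\lambda\big(\lambda\bar{\mathcal N}(\mu)\big)^{2r-1},\qquad\eta\lesssim\mathcal R(\bar f)^{\frac{2r-1}{2r}}.$$

The parameter $\mu$ is a spectral scale that one machine can resolve. If $n^*\gg\log N$, one can always take $\mu\asymp\max\{\lambda,\log N/n^*\}$. For $r=1$, the bound on $\mathcal I/M$ is $\mu\bar{\mathcal N}(\mu)/M$. This is the familiar random feature error $\lambda\mathcal N(\lambda)/M$ of [5], evaluated at the resolution of one machine instead of that of the whole sample.

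### 3.2 More Partitions Need More Features

**Assumption 4 (Capacity assumption).** *$\mathcal N(t)\le Bt^{-\gamma}$ for all $t>0$, where $\gamma\in[0,1]$.*

**Theorem 2.** *Let $\lambda=N^{-1/(2r+\gamma)}$, $\theta=\gamma(2r-1)$ and*
$$M_*=N^{\frac{1+\theta}{2r+\gamma}}\max\left\{1,\ \frac{m}{N^*}N^{\frac1{2r+\gamma}}\right\}^{1-\theta}.$$

*(a) Let Assumptions 1–4 hold, with $n^*\gg\log N$ and $M\gg M_*\log^2N$. Then*
$$\mathcal R(\bar f)\lesssim N^{-\frac{2r}{2r+\gamma}}\quad\text{implies}\quad\mathcal R(\bar f^M)\lesssim N^{-\frac{2r}{2r+\gamma}}.$$

*(b) Fix $\gamma>0$ and $\varepsilon>0$, and let $N^\varepsilon\le n^*\le1/(2\lambda)$. There is a problem, depending on $N$ and $n^*$, that satisfies Assumptions 1–4 with $\sigma=R=1$ and $B=3$, such that for all $M\gg\lambda^{-1}\log^2N$,*
$$\mathcal R(\bar f)\lesssim N^{-\frac{2r}{2r+\gamma}}\qquad\text{and}\qquad\mathcal R(\bar f^M)\gtrsim\frac{M_*}M\,N^{-\frac{2r}{2r+\gamma}}.$$

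The first factor of $M_*$ is the count in [1, 5], which suffices for KRR-RF up to a logarithm. The second factor is the price of partitioning. For example, take $r=1$, $\gamma=1/2$, $N^*=N$ and $m=N^{4/5}$. The count then rises from $N^{3/5}$ to $N^{7/10}$.

**Remark 1.** In [1], unlabeled data permit more partitions and leave the number of features unchanged. Theorem 2 shows that they can also replace features. As long as $n^*\le1/\lambda$, multiplying $N^*$ by $t$ divides $M_*$ by $t^{1-\theta}$.

The price disappears when no input has unusually high leverage.

**Corollary 1.** *Let Assumptions 1–4 hold, let $\lambda=N^{-1/(2r+\gamma)}$, and suppose $\mathcal N_\infty(\lambda)\lesssim\lambda^{-\beta}$ with $\beta\in[0,1]$. If $n^*\gg\lambda^{-\beta}\log N$ and $M\gg\lambda^{-1-\theta}\log N$, then $\mathcal R(\bar f^M)\lesssim N^{-2r/(2r+\gamma)}$.*

Uniformly bounded eigenfunctions give $\beta=\gamma$. Without unlabeled data, the corollary then allows order $N^{2r/(2r+\gamma)}/\log N$ partitions, compared with the general limit $N^{(2r+\gamma-1)/(2r+\gamma)}$ in [7, 8].

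### 3.3 The Interaction for Fourier Features

Now let $\psi(x,\omega)=\cos(w^\top x+b)$ on $\mathbb R^d$, where $w$ is standard Gaussian and $b$ is uniform on $[0,2\pi]$. Then $K(x,x')=\frac12e^{-\|x-x'\|^2/2}$. Our first result concerns a single problem that does not change with $N$.

**Theorem 3.** *Let $d=1$, let $\rho_X(\{x\})=2^{-x-1}$ for $x=0,1,2,\dots$, and let $f_\rho=K(\cdot,0)$. Let Assumption 2 hold, with $n^*\gg\log N$ and $M\gg\log^4N$. For every $\lambda\in[N^{-A},1]$,*
$$\mathcal R(\bar f)\lesssim\lambda^2+\frac{\log N}N,$$
$$\lambda^2+\frac m{N^*M}\ \lesssim\ \mathcal R(\bar f^M)\ \lesssim\ \lambda^2+\frac m{N^*M}+\frac{\log N}N+\frac{\lambda\log N}M.$$

Taking $N^*=N$ and $\lambda=1/N$ answers our question.

| Method | Partitions | Features | Risk |
|---|---|---|---|
| KRR-DC | $\asymp N/\log N$ | exact kernel | $\mathcal O(\log N/N)$ |
| KRR-RF | $1$ | $\asymp\log^4N$ | $\mathcal O(\log N/N)$ |
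| KRR-DC-RF | $\asymp N/\log N$ | $\asymp\log^4N$ | $\asymp1/\log^5N$ |

No other $\lambda$ in the stated range improves the last line. More generally, within the range of the theorem, the rate $\log N/N$ is attainable if and only if
$$m\lesssim\frac{N^*}N\,M\log N.$$

**Remark 2.** The quantity $N^*M/m$ is the size of a local feature matrix, which is the space cost listed in [1]. On this problem the risk is at least a constant times its reciprocal. In particular, with $M\asymp\sqrt N$ and $N^*=N$, a rate $\mathcal O(1/N)$ requires $m\lesssim\sqrt N$. The choice $m\asymp M\asymp\sqrt N$ highlighted in [1] lies exactly on this boundary.

The effect needs neither discrete inputs nor a special target.

**Theorem 4.** *Let $\rho_X$ have a density of order $(1+\|x\|)^{-d/\gamma}$ on $\mathbb R^d$, where $0<\gamma<1$. Let $f_\rho$ be any nonzero function in the RKHS, and let Assumption 2 hold. For every $m$, and all $\lambda,M$ with $M\gg\lambda^{-1}\log N$,*
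$$\mathcal R(\bar f^M)\gtrsim\frac1M\left(\frac m{N^*}\right)^{1-\gamma}(\log N)^{-d(1-\gamma)/\gamma}.$$
*The constants may depend on $\rho_X$ and $f_\rho$.*

For $r=1$ and $n^*\le1/\lambda$, this is the same power of $m/N^*$ as in the bound of Theorem 1 on $\mathcal I/M$ under capacity exponent $\gamma$. Additional smoothness of the target therefore cannot improve that power.

## 4 Sketch of Proof

We compare $\bar f^M$ with $\bar f$ on the same data, rather than passing through a population estimator as in [1]. This preserves whatever makes the given problem easy for KRR-DC.

Write $\mathbb D[h]=\frac1M\sum_kh_{\omega_k}-\mathbb E_\omega h_\omega$ for the Monte Carlo error of a quantity $h_\omega$. On one machine, put
$$e_\omega=\psi_\omega-Qz_\omega,\qquad\xi=\mathbf y-(f_\rho)_X,\qquad U=(Q_M-Q)(f_\rho)_X-\mathbb D[ae].$$
These definitions give the identity
$$\begin{aligned}\bar f^M-f_\rho={}&\bar f-f_\rho&&\textit{(Error of KRR-DC)}\\&+\mathbb D[a(\psi-T\psi)]&&\textit{(Interaction error)}\\&+\tfrac1m\textstyle\sum_jU_j&&\textit{(Linearization error)}\\&+\tfrac1m\textstyle\sum_j(Q_{M,j}-Q_j)\xi_j&&\textit{(Additional noise).}\end{aligned}\tag{2}$$

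Let $\mathcal R_0=\mathbb E\|f_\rho-Tf_\rho\|_\rho^2$ be the noise-free risk of KRR-DC.

**Lemma 1.** *Put $\epsilon_1=\sqrt{\eta/M}+(\mathbb E\|U\|_\rho^2)^{1/2}$ and $\epsilon_2^2=\frac{\sigma^2}N\mathbb E\|Q_M-Q\|_{HS}^2$. Under Assumptions 1–3,*
$$\left|\sqrt{\mathcal R(\bar f^M)}-\sqrt{\mathcal R(\bar f)+\mathcal I/M}\right|\le\epsilon_1+\epsilon_2,\tag{3}$$
$$\sqrt{\mathcal R(\bar f^M)}\ge\sqrt{\mathcal R_0+\mathcal I/M}-\epsilon_1,\tag{4}$$
$$\mathcal R(\bar f)\le\mathcal R_0+\frac{\sigma^2}N\mathbb E\|Q\|_{HS}^2,\qquad\mathcal R_0\le\eta.\tag{5}$$

The first two terms of (2) are orthogonal, so the lemma gives lower bounds as well as upper bounds. We control the other two terms by applying one concentration inequality to the pair $(e_\omega,z_\omega)$. This step does not require a machine to resolve the scale $\lambda$. Theorem 4 uses a separate argument, which removes one feature at a time.

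## 5 Conclusion

The numbers of partitions and of random features cannot in general be validated separately. With shared features, the machines must be able to learn the features as well as the target. Theorem 2 gives the resulting tradeoff among partitions, features and unlabeled data up to logarithmic factors.

Our bounds hold in expectation and for well-specified models. The lower bounds concern averaged ridge estimators in the stated ranges of $M$ and $\lambda$. We do not claim them for other local algorithms or for data-dependent features.

---

# Supplementary Materials

## A Preliminary definitions

Write $s=n^*$, $\ell=\log N$, $f=f_\rho=Sa$, and $H_t=H+tI$ for an operator $H$. Define $\widehat Su=(Su)_X$. Then
$$G=\widehat S\widehat S^*,\qquad\widehat C=\widehat S^*\widehat S,\qquad Q=S\widehat C_\lambda^{-1}\widehat S^*.$$
Put
$$\tau_\omega=z_\omega^\top G_\lambda^{-1}z_\omega,\qquad\delta=\lambda\widehat C_\lambda^{-1}a,\qquad P=\lambda S\widehat C_\lambda^{-1}S^*.$$
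Thus $\eta=\mathbb E\|\delta\|^2$, $\tau_\omega\le1/\lambda$ and $\mathbb E_\omega\tau_\omega=\operatorname{Tr}(\widehat C\widehat C_\lambda^{-1})$.

The operator with integral kernel $e_\omega(x)$ is $S-Q\widehat S=\lambda S\widehat C_\lambda^{-1}$. It follows that
$$f-Qf_X=S\delta,\qquad\mathbb E_\omega[e_\omega\otimes e_\omega]+\lambda QQ^*=P.\tag{6}$$
Since $\psi_\omega-T\psi_\omega$ is the average of $e_\omega$ over the machines, Jensen's inequality gives
$$\mathbb E_\omega\big[a^2\|\mathbb E_Xe_\omega\|_\rho^2\big]\le\mathcal I\le\mathbb E\big[a^2\|e_\omega\|_\rho^2\big].\tag{7}$$

We use the following concentration inequality.

**Lemma 2** ([16, Lemma 1]). *Let $v_1,\dots,v_k$ be i.i.d. vectors in a separable Hilbert space, with $\|v_1\|^2\le F$ and $\|\mathbb E\,v_1\otimes v_1\|\le1$. There is an absolute constant $c>0$ such that, for $0<t\le1$,*
$$\mathbb P\Big(\Big\|\frac1k\sum_iv_i\otimes v_i-\mathbb E\,v_1\otimes v_1\Big\|>t\Big)\le(2k)^2e^{-ckt^2/F}.$$

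The bound is dimension-free, so the Hilbert space version follows from the finite-dimensional one by projection.

Call an event *almost certain* if it fails with probability at most $N^{-p}$, where $p$ can be made as large as needed by enlarging our constants. Since $\|Q\|_{HS},\|Q_M\|_{HS}\le\lambda^{-1/2}$, every quantity or conditional moment that we discard on such a failure is bounded by a fixed power of $N$. Each of our final bounds is at least a fixed negative power of $N$. These contributions are therefore negligible, and we omit them.

## B Error decomposition

**Proof of Lemma 1.** Permute the inputs on each machine at random, which does not change the estimators. The set $J$ of labeled positions is then a uniform $n$-subset independent of $X$, and
$$v^\top\mathbf y=\frac{\sqrt s}n\sum_{i\in J}v_iy_i\qquad(v\in\mathbb R^s).$$
Given $X$, this has mean $v^\top f_X$. Condition on $J$, and use that sampling without replacement has no larger variance than sampling with replacement. This gives
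$$\operatorname{Var}(v^\top\mathbf y\mid X)\le\frac1n\sum_iv_i^2\big(\operatorname{Var}(y\mid x_i)+f(x_i)^2\big)\le\frac{\sigma^2}n\|v\|^2.$$
So, given all inputs and features, the $\xi_j$ are independent and centered, with covariance at most $\sigma^2I/n$. This proves the first part of (5), and bounds the second moment of the last term of (2) by $\epsilon_2^2$. The second part of (5) follows from (6) and $\|S\|\le1$.

Given the data, the interaction term of (2) is centered. Since $\mathbb E_\omega[a(\psi_\omega-T\psi_\omega)]=f-Tf$, its second moment is $(\mathcal I-\mathcal R_0)/M$. The sum of the first two terms of (2) therefore has second moment
$$\mathcal R(\bar f)+(\mathcal I-\mathcal R_0)/M.$$
Dropping $\mathcal R_0/M$ changes the square root by at most $\sqrt{\eta/M}$. The triangle inequality now gives (3).

Finally, Jensen's inequality shows that replacing every $\xi_j$ by zero does not increase $\mathcal R(\bar f^M)$. The same argument with $\xi_j=0$ gives (4). ∎

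## C Bounds on the terms

**Lemma 3.** *Fix $X$. Suppose that $F\ge1$ and $W,\vartheta>0$ satisfy*
$$\sup_\omega\tau_\omega\le F,\qquad\sup_\omega\|e_\omega\|_\rho^2\le W,\qquad F\|P\|\le W,$$
*and that $G_\lambda\succeq\vartheta I$ on the range of $G$. If $M\gg F\ell$, then, in expectation over the features and up to negligible terms,*
$$\mathbb E\|U\|_\rho^2\lesssim\frac WM\Big(\|\delta\|^2+\frac\ell M\mathbb E_\omega[a^2\tau]\Big),\qquad\mathbb E\|Q_M-Q\|_{HS}^2\lesssim\frac{F\operatorname{Tr}P}{\vartheta M}.$$

*Proof.* Let $\Delta=\mathbb D[ez^\top]$. We have $\mathbb E_\omega[ez^\top]=\lambda Q$, while the empirical average of $ez^\top$ is $Q_M(G_M+\lambda I)-QG_M$. Hence
$$Q_M-Q=\Delta(G_M+\lambda I)^{-1}.\tag{8}$$
Also $z_\omega^\top G_\lambda^{-1}f_X=a(\omega)-\delta(\omega)$. The resolvent identity then gives
$$U=-\mathbb D[\delta e]-\Delta(G_M+\lambda I)^{-1}\mathbb D[(a-\delta)z].\tag{9}$$
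The first term has second moment at most $W\|\delta\|^2/M$.

For the second term, consider
$$v_\omega=\frac1{\sqrt2}\Big(\sqrt{F/W}\,e_\omega,\ G_\lambda^{-1/2}z_\omega\Big)\in L^2(\rho_X)\oplus\mathbb R^s.$$
Then $\|v_\omega\|^2\le F$, and (6) gives $\|\mathbb E\,v\otimes v\|\le\frac12(F\|P\|/W+1)\le1$. Apply Lemma 2 with $t^2\asymp F\ell/M$ and $t\le1/4$. The lower diagonal block and the off-diagonal block show that, almost certainly,
$$\|G_\lambda^{1/2}(G_M+\lambda I)^{-1}G_\lambda^{1/2}\|\le2,\qquad\|\Delta G_\lambda^{-1/2}\|^2\lesssim W\ell/M.\tag{10}$$
Furthermore,
$$\mathbb E\|G_\lambda^{-1/2}\mathbb D[(a-\delta)z]\|^2\le\frac2M\big(\mathbb E_\omega[a^2\tau]+F\|\delta\|^2\big).$$
Substituting in (9) and using $F\ell\le M$ proves the first claim.

For the second claim, (6) gives
$$\mathbb E\|\Delta G_\lambda^{-1/2}\|_{HS}^2\le\frac1M\mathbb E_\omega\big[\|e\|_\rho^2\,\tau\big]\le\frac{F\operatorname{Tr}P}M.$$
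Almost every $z_\omega$ lies in the range of $G$, so $\Delta$ and $G_M$ vanish on the kernel of $G$. On the event (10), identity (8) therefore yields $\|Q_M-Q\|_{HS}\le2\vartheta^{-1/2}\|\Delta G_\lambda^{-1/2}\|_{HS}$. ∎

The next lemma interpolates between $r=1/2$ and $r=1$, in the spirit of [5].

**Lemma 4.** *Under Assumptions 1 and 3, if $0\le h(\omega)\le h_\infty$ and $\mathbb E_\omega h\le h_1$, then*
$$\mathbb E_\omega[a^2h]\le4R^2h_1^{2r-1}h_\infty^{2-2r}.$$

*Proof.* For $t>0$, let $a_t=S^*L^{r-1}\mathbf 1_{[t,\infty)}(L)g$. Since $(S^*u)(\omega)=\langle\psi_\omega,u\rangle_\rho$, we have $|a_t|\le Rt^{r-1}$. The spectral theorem gives $\|a-a_t\|\le Rt^{r-1/2}$. Thus
$$\mathbb E_\omega[a^2h]\le2R^2\big(t^{2r-2}h_1+t^{2r-1}h_\infty\big).$$
Take $t=h_1/h_\infty$. ∎

We also record a binomial estimate. If $\hat p$ is the empirical frequency of a point of mass $p$ among $s$ draws, then
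$$\mathbb E\big[\mathbf 1_{\hat p>0}/\hat p\big]\le2s\,\mathbb E\big[(s\hat p+1)^{-1}\big]\le2/p.\tag{11}$$

## D Proofs of Main Results

### Proof of Theorem 1

Lemma 2, applied to $C_\mu^{-1/2}\phi_{x_i}$, shows that $C_\mu\preceq2\widehat C_\mu$ almost certainly. On this event,
$$\lambda\widehat C_\lambda^{-1}\preceq\mu\widehat C_\mu^{-1}\preceq2\mu C_\mu^{-1}.$$
Together with (6), this gives
$$\|P\|\le2\mu,\qquad\operatorname{Tr}P\le2\mu\mathcal N(\mu),\qquad\|e_\omega\|_\rho^2\le2+2\|Q\|^2\le6\mu/\lambda.\tag{12}$$
So Lemma 3 applies with $F=1/\lambda$, $W=6\mu/\lambda$ and $\vartheta=\lambda$.

By concavity, $\mathbb E\operatorname{Tr}(\widehat C\widehat C_\lambda^{-1})\le\mathcal N(\lambda)$. Lemma 4 with $h=\mathbb E_X\tau$ then gives $\mathbb E[a^2\tau]\lesssim\lambda^{-1}(\lambda\bar{\mathcal N}(\lambda))^{2r-1}$. Hence
$$\epsilon_1^2\lesssim\frac\mu{\lambda M}\Big[\eta+\frac\ell{\lambda M}\big(\lambda\bar{\mathcal N}(\lambda)\big)^{2r-1}\Big],\qquad\epsilon_2^2\lesssim\frac\mu{\lambda M}\cdot\frac{\bar{\mathcal N}(\mu)}{\lambda N}.\tag{13}$$
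The expansion follows from (3). The bound on $\mathcal I$ follows from (7), (12) and Lemma 4 with $h=\|e_\omega\|_\rho^2$.

It remains to bound $\eta$. The polar decomposition of $S$ gives $a=C^{r-1/2}g'$ with $\|g'\|\le R$. Put $\bar\delta=\mathbb E\delta$. Since $0\preceq\lambda\widehat C_\lambda^{-1}\preceq I$,
$$\eta\le\langle a,\bar\delta\rangle\le R\|C^{r-1/2}\bar\delta\|\le R\,\|S\bar\delta\|_\rho^{2r-1}\|\bar\delta\|^{2-2r},$$
where the last step is Hölder's inequality in the eigenbasis of $C$. Now $\|\bar\delta\|^2\le\eta$ and $S\bar\delta=f-\mathbb E\bar f$. Therefore $\eta^r\le R\,\mathcal R(\bar f)^{r-1/2}$. ∎

### Proof of Theorem 2(a)

We show that, for any $\mu$ allowed in Theorem 1, it suffices to have
$$M\gg\lambda^{-2}\mu^{1-\theta}\ell.\tag{14}$$
Since $\mu\ge\lambda$, condition (14) implies $M\gg\lambda^{-1-\theta}\ell$. Using also $\mathcal R(\bar f)\lesssim\lambda^{2r}$ and $N=\lambda^{-2r-\gamma}$, each of the three terms in the bracket of Theorem 1 is $\mathcal O(\lambda^{2r-1})$. In addition, $\mathcal I\lesssim\lambda^{2r-2}\mu^{1-\theta}$. Since $\mu\le1$,
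$$\mathcal R(\bar f^M)\lesssim\lambda^{2r}+\frac{\lambda^{2r-2}\mu^{1-\theta}}M\lesssim\lambda^{2r}.$$
Now take $\mu=\max\{\lambda,c\ell/s\}$ with $c$ large. Then $M\gg M_*\ell^2$ implies (14). ∎

### Proof of Corollary 1

Here $\mu=\lambda$ is allowed and (14) holds, so we only need $\mathcal R(\bar f)\lesssim\lambda^{2r}$. On the event $C_\lambda\preceq2\widehat C_\lambda$,
$$\|S\delta\|_\rho\le2\lambda\|C_\lambda^{-1/2}C^{r-1/2}g'\|\le2R\lambda^r,\qquad\|Q\|_{HS}^2\le\frac{\operatorname{Tr}P}\lambda\le2\mathcal N(\lambda).$$
Apply (6) and (5). ∎

### Proof of Theorem 2(b)

*Construction.* Let $k=\lfloor s^\gamma\rfloor$ and $q=k\lambda\le1/2$. The inputs are $2k+1$ points $o,u_1,t_1,\dots,u_k,t_k$. Each $u_i$ has mass $1/(4k)$, each $t_i$ has mass $1/(4s)$, and $o$ has the remaining mass $p_o\ge1/2$.

A feature consists of a random type and independent uniform signs $\varsigma_0,\dots,\varsigma_k$:

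| Type | Probability | $\psi(o)$ | $\psi(u_i)$ | $\psi(t_i)$ |
|---|---|---|---|---|
| rare | $q$ | $\varsigma_0$ | $\varsigma_i$ | $0$ |
| common | $1-q$ | $0$ | $\sqrt q\,\varsigma_i$ | $\varsigma_i$ |

The kernel is block diagonal. We have $K(o,o)=q$, and on each pair $(u_i,t_i)$ the kernel matrix is
$$\mathbf K=\begin{pmatrix}q(2-q)&(1-q)\sqrt q\\(1-q)\sqrt q&1-q\end{pmatrix}.$$
The corresponding block of $L$ has trace at most $\lambda/2+1/(4s)\le1/s$. Using $x/(1+x)\le x^\gamma$, we get $\mathcal N(t)\le(1+2ks^{-\gamma})t^{-\gamma}\le3t^{-\gamma}$.

Set $y=f(x)$, where $f=L^r\mathbf 1_{\{o\}}=(qp_o)^r\mathbf 1_{\{o\}}$. All four assumptions hold. The function $a=f(o)\phi_o/q$ is supported on rare features, and $\|a\|^2\asymp q^{2r-1}$.

*KRR-DC is accurate.* Let $\hat p_x$ denote the frequency of $x$ on one machine. Then $\delta=a/(1+k\hat p_o)$. Since $\mathbb P(\hat p_o<1/4)\le e^{-s/8}\lesssim k^{-2}$,
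$$\eta\lesssim q^{2r-1}k^{-2},\qquad\mathcal R_0\lesssim q^{2r}k^{-2}\le\lambda^{2r}.$$
The vector $\xi$ is supported on the positions with input $o$. Restricted to those positions, $Q$ has squared Hilbert–Schmidt norm
$$\frac{p_oq^2\hat p_o}{(q\hat p_o+\lambda)^2}\le\frac{\mathbf 1_{\hat p_o>0}}{\hat p_o}.$$
By (11) and the covariance bound in Appendix B, the $\xi_j$ contribute $\mathcal O(1/N)$ to the risk. Hence $\mathcal R(\bar f)\lesssim\lambda^{2r}$.

*The interaction is large.* On the pair $(u_i,t_i)$, local KRR maps noise-free values to predictions through the matrix $(D+\lambda\mathbf K^{-1})^{-1}D$, where $D=\operatorname{diag}(\hat p_{u_i},\hat p_{t_i})$. This matrix has nonnegative entries, because $D+\lambda\mathbf K^{-1}$ is positive definite with negative off-diagonal entries. For a rare feature we therefore have $e_\omega(t_i)=-\varsigma_i\chi_i$, where $\chi_i\ge0$ depends only on $X$.

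If $\hat p_{t_i}=0$ and $\hat p_{u_i}\ge1/(8k)$, then
$$\chi_i=\frac{\hat p_{u_i}(1-q)\sqrt q}{\hat p_{u_i}q(2-q)+\lambda}\ge\frac1{20\sqrt q}.$$
The first condition has probability at least $3/4$. Given it, $s\hat p_{u_i}$ is binomial with mean at least $s/(4k)\ge1/4$. By the Paley–Zygmund inequality, the second condition then has probability at least $1/20$. Thus $\mathbb E\chi_i\gtrsim q^{-1/2}$, and (7) gives
$$\mathcal I\gtrsim\|a\|^2\frac k{sq}\asymp\frac{q^{2r-1}}{s\lambda}\asymp\lambda^{2r}M_*.$$

Finally, use (13) with $\mu\asymp\ell/s$ and $\bar{\mathcal N}(\lambda)\le2k+2$. We obtain
$$\epsilon_1^2\lesssim\frac{q^{2r-1}}{s\lambda M}\Big(\frac\ell{k^2}+\frac{\ell^2}{\lambda M}\Big).$$
The last factor is as small as we wish, since $k\ge\lfloor N^{\varepsilon\gamma}\rfloor$ and $M\gg\ell^2/\lambda$. Inequality (4) completes the proof. ∎

### Proof of Theorem 3

Write $p_x=2^{-x-1}$ and $\mu=\lambda+1/s$. Here $a=\phi_0=\cos b$. Let $V$ be the set of distinct inputs on one machine. Almost certainly $|V|\lesssim\ell$ and $\hat p_0\ge1/4$.

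*Step 1: interpolation.* The density of $w$ modulo $2\pi$ is bounded below. By Parseval's identity, there is $c_1>0$ such that every summable real sequence $(t_x)$ satisfies
$$\sum_{x,x'}t_xt_{x'}K(x,x')=\frac12\mathbb E_w\Big|\sum_xt_xe^{iwx}\Big|^2\ge c_1\sum_xt_x^2.\tag{15}$$
So any values $h(x)$ on a finite set of integers are interpolated by some $Su$ with $\|u\|^2\le\sum_xh(x)^2/c_1$. Also, the nonzero eigenvalues of $G$ are at least $c_1/s$, so we may take $\vartheta=\lambda+c_1/s\asymp\mu$.

Put $v_x=\lambda\langle\phi_x,\widehat C_\lambda^{-1}\phi_x\rangle$, so that $\operatorname{Tr}P=\sum_xp_xv_x$. Since $\widehat C\succeq\hat p_x\,\phi_x\otimes\phi_x$, we have $v_x\le\lambda/(\hat p_x+\lambda)$. By (11),
$$\mathbb E\operatorname{Tr}P\le\sum_x\big(p_xe^{-sp_x}+\min\{p_x,2\lambda\}\big)\lesssim\frac1s+\lambda\ell.\tag{16}$$

*Step 2: the risk of KRR-DC.* Suppose $\hat p_0\ge1/4$, and let $Su$ interpolate $\mathbf 1_{\{0\}}$ on $V$. Then $\widehat Cu=\hat p_0a$, so
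$$\|\delta\|=\frac\lambda{\hat p_0}\|\widehat C_\lambda^{-1}\widehat Cu\|\lesssim\lambda.$$
On every machine, $(S\delta)(0)=v_0\ge\lambda/4$, because $\|\widehat C\|\le1$ and $\|\phi_0\|^2=1/2$. Therefore
$$\lambda^2\lesssim\mathcal R_0\le\eta\lesssim\lambda^2.\tag{17}$$

Next, $\|Q\|_{HS}^2=\sum_xp_x\langle\phi_x,\widehat C\widehat C_\lambda^{-2}\phi_x\rangle$. Each inner product is at most $\min\{1/(\hat p_x+\lambda),\,s/c_1\}$. By (11), its expectation is at most
$$\min\{1/\lambda,\ 2/p_x+se^{-sp_x}/c_1\}\lesssim\min\{1/\lambda,\,1/p_x\}.$$
Hence $\mathbb E\|Q\|_{HS}^2\lesssim\ell$, and (5) gives the bound on $\mathcal R(\bar f)$.

*Step 3: the interaction coefficient.* Since $|a|\le1$, relations (6), (7) and (16) give $\mathcal I\lesssim1/s+\lambda\ell$.

For the lower bound, note that
$$(Qh_X)(x)=\sum_{x'}\beta_{xx'}h(x'),\qquad\beta_{xx'}=\hat p_{x'}\langle\phi_x,\widehat C_\lambda^{-1}\phi_{x'}\rangle,$$
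with $\sum_{x'}|\beta_{xx'}|\le1/\lambda$. If $p_x\le\mu/4$, then
$$\mathbb E\beta_{xx}\le\mathbb E\frac{\hat p_x}{\hat p_x+\lambda}\le\min\{sp_x,\,p_x/\lambda\}\le\frac12.$$
For such $x$, we have $\mathbb E_Xe_\omega(x)=\operatorname{Re}(e^{ib}t(w))$, where
$$t(w)=e^{iwx}-\sum_{x'}\mathbb E[\beta_{xx'}]\,e^{iwx'}.$$
The coefficient of $e^{iwx}$ in $t$ is at least $1/2$. For every angle $\varphi$,
$$\mathbb E_b[\cos^2b\,\cos^2(b+\varphi)]=\frac14+\frac{\cos2\varphi}8\ge\frac18.$$
So (15) gives $\mathbb E_\omega[a^2(\mathbb E_Xe_\omega(x))^2]\ge\frac18\mathbb E_w|t(w)|^2\gtrsim1$. The points with $p_x\le\mu/4$ have total mass at least $\mu/8$. By (7), $\mathcal I\gtrsim\mu$.

*Step 4: the remainders.* Let $Su$ interpolate $\psi_\omega$ on $V\cup\{x\}$, with $\|u\|^2\le(|V|+1)/c_1$. Then $z_\omega=\widehat Su$, so
$$\tau_\omega\le\|u\|^2,\qquad e_\omega(x)^2=\langle\phi_x,\lambda\widehat C_\lambda^{-1}u\rangle^2\le v_x\|u\|^2.$$
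Almost certainly, Lemma 3 therefore applies with $F\asymp\ell$ and $W=F\operatorname{Tr}P$, and $\|\delta\|\lesssim\lambda$. Since $\mathbb E\operatorname{Tr}P\lesssim\mu\ell$,
$$\epsilon_1^2\lesssim\frac{\lambda^2}M+\frac{\mu\ell^2}M\Big(\lambda^2+\frac{\ell^2}M\Big)\lesssim\frac{\ell^4}M\Big(\lambda^2+\frac\mu M\Big),\qquad\epsilon_2^2\lesssim\frac{\ell^2}{NM}.$$
The upper bound follows from (3). By (17) and Step 3, $\mathcal R_0+\mathcal I/M\gtrsim\lambda^2+\mu/M$. Since $M\gg\ell^4$, the lower bound follows from (4). ∎

### Proof of Theorem 4

*Step 1: local degrees of freedom.* Let $\bar d=\mathbb E\operatorname{Tr}(\widehat C\widehat C_\lambda^{-1})$, so that $\bar d\le1/\lambda$. We claim that
$$\bar d\lesssim s^\gamma\ell^d.\tag{18}$$
The map $H\mapsto\operatorname{Tr}(HH_\lambda^{-1})$ is subadditive on positive operators. It is bounded by both $\operatorname{rank}H$ and $\operatorname{Tr}H/\lambda$.

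Cover the centered ball of volume $s^\gamma$ by $\mathcal O(s^\gamma)$ unit cubes. Inputs outside the ball contribute at most their number, whose mean is $\mathcal O(s^\gamma)$. Within one cube, measure coordinates from its center and expand
$$2K(x,x')=e^{-\|x\|^2/2}e^{-\|x'\|^2/2}\sum_{j\ge0}\frac{(x^\top x')^j}{j!}.$$
Truncate at a degree $\mathcal O(\ell)$. This splits the normalized kernel matrix of the inputs in that cube into a positive matrix of rank $\mathcal O(\ell^d)$ and a positive matrix of trace at most $\lambda$. Each cube thus contributes $\mathcal O(\ell^d)$, which proves (18).

Let $\nu$ be the uniform distribution on the centered ball of volume $\Lambda=c_2s^\gamma\ell^d$, where $c_2$ is a large constant. Put $C_\nu=\int\phi_x\otimes\phi_x\,d\nu$. The density assumption and Schur's test give
$$\rho_X\gtrsim\Lambda^{1-1/\gamma}\nu,\qquad\|C_\nu\|\le\sup_x\int K(x,x')\,d\nu(x')\lesssim1/\Lambda.\tag{19}$$

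Let $\tilde f=\mathbb E_X[Q_Mf_X]$, which depends only on the features. By Jensen's inequality, $\mathcal R(\bar f^M)\ge\mathbb E\|\tilde f-f\|_\rho^2$. We may assume that the right side is at most $\|f\|_\rho^2/4$, since otherwise the theorem holds. Then
$$\mathbb E\langle\tilde f,f\rangle_\rho\ge\|f\|_\rho^2/2.\tag{20}$$
By (19), it suffices to prove $\mathbb E\|\tilde f-f\|_\nu^2\gtrsim1/M$.

*Step 2: removing one feature.* As in Hájek's projection method, we correlate $\tilde f$ with a sum of independent terms. Let $u=S^*f$, so that $|u|\le\|f\|_\rho$, and put
$$h_\omega=u(\omega)\psi_\omega-Lf,\qquad H=\sum_{k=1}^Mh_{\omega_k}.$$
The $h_\omega$ are centered and uniformly bounded, so $\mathbb E\|H\|_\nu^2\lesssim M$.

Abbreviate the subscript $\omega_k$ to $k$. Define
$$G'=\frac1M\sum_{k\ge2}z_kz_k^\top,\qquad\kappa'(x)=\frac1M\sum_{k\ge2}\psi_k(x)z_k,$$
and let $(Q'v)(x)=\kappa'(x)^\top(G'+\lambda I)^{-1}v$. Put $\alpha=(G_M+\lambda I)^{-1}f_X$ and $\zeta=z_1^\top\alpha$. Applying $Q'$ to $f_X=(G'+\lambda I)\alpha+\zeta z_1/M$ gives
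$$(Q_M-Q')f_X=\frac\zeta M(\psi_1-Q'z_1).$$
The features are exchangeable, and $Q'f_X$ is independent of $\omega_1$. Hence
$$\mathbb E\langle\tilde f-f,H\rangle_\nu=\mathbb E\big[\zeta\langle\psi_1-Q'z_1,h_1\rangle_\nu\big]=\frac12\mathbb E[\zeta u(\omega_1)]+\mathbb E[\zeta Z],\tag{21}$$
where
$$Z=u(\omega_1)\big(\|\psi_1\|_\nu^2-\tfrac12\big)-\langle\psi_1,Lf\rangle_\nu-\langle Q'z_1,h_1\rangle_\nu.$$
Exchangeability also gives $\mathbb E[\zeta u(\omega_1)]=\mathbb E\langle\tilde f,f\rangle_\rho$. By (20), the first term on the right of (21) is at least $\|f\|_\rho^2/4$.

*Step 3: the second term is small.* By Lemma 2, almost certainly $G'+\lambda I\succeq G_\lambda/4$. This event does not involve $\omega_1$. Since $G_M\succeq G'$,
$$\mathbb E\zeta^2=\mathbb E[\alpha^\top G_M\alpha]\le\mathbb E[f_X^\top(G_M+\lambda I)^{-1}f_X]\lesssim\|a\|^2.$$

The first two terms of $Z$ are controlled by
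$$\mathbb E\big(\|\psi_1\|_\nu^2-\tfrac12\big)^2=\frac18\iint e^{-2\|x-x'\|^2}d\nu\,d\nu\lesssim\frac1\Lambda,\qquad\|Lf\|_\nu^2=\langle u,C_\nu u\rangle\lesssim\frac1\Lambda.$$
For the third, on the same event,
$$\mathbb E_{\omega_1}\big[(Q'z_1)(x)^2\big]\le16\,\kappa'(x)^\top G_\lambda^{-1}\kappa'(x).$$
Given $X$, the vector $\kappa'(x)$ is a sum of independent terms with total mean $\frac{M-1}M\widehat S\phi_x$. Separating mean and variance gives
$$\mathbb E\big[\kappa'(x)^\top G_\lambda^{-1}\kappa'(x)\mid X\big]\le\langle\phi_x,\widehat C\widehat C_\lambda^{-1}\phi_x\rangle+\frac{\mathbb E_\omega\tau_\omega}M.$$
Integrating over $\nu$ and $X$, and using (19), we get $\mathbb E\|Q'z_1\|_\nu^2\lesssim\bar d/\Lambda+\bar d/M$. By (18),
$$\mathbb EZ^2\lesssim\frac{1+\bar d}\Lambda+\frac1{\lambda M}\lesssim\frac1{c_2}+\frac1\ell.$$

For $c_2$ and $N$ large, the Cauchy–Schwarz inequality gives $|\mathbb E[\zeta Z]|\le\|f\|_\rho^2/8$. So (21) is at least $\|f\|_\rho^2/8$, and
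$$\mathbb E\|\tilde f-f\|_\nu^2\ge\frac{\big(\mathbb E\langle\tilde f-f,H\rangle_\nu\big)^2}{\mathbb E\|H\|_\nu^2}\gtrsim\frac1M.$$
Multiplying by $\Lambda^{1-1/\gamma}\asymp s^{\gamma-1}\ell^{-d(1-\gamma)/\gamma}$ proves the theorem. ∎
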